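# Eliminating Timing Anomalies of Periodic Segmented Self-Suspending Tasks on Identical and Uniform Multiprocessors with Two Priority Promotions per Segment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-suspending task can be delayed when other tasks execute, suspend or jitter for less than their worst case. Lin et al. showed how to prevent this on one processor. From a segment-level fixed-priority schedule of the worst case, called the nominal schedule, they derive fixed priorities under which no segment finishes after its nominal finishing time. We prove the same guarantee for *every* nominal schedule on identical processors, uniform processors, and identical processors with affinity masks. We assume that job arrivals are known offline up to bounded jitter, and that preemption and migration are free. Our scheduler is priority-driven, never holds back a ready segment, and promotes each segment at most twice, at times fixed offline. For such offline priority tables on $m\ge2$ identical processors, we also determine exactly what is needed in the worst case. Two priority changes per segment are necessary in general, and one is necessary and sufficient for fixed-priority nominal schedules. Without priority changes, the required processor speed is exactly $2-1/m$. Given a nominal schedule of $n$ segments, the promotions can be computed in pseudo-polynomial time for integer data on identical processors. With speed $1+\varepsilon$, they can be computed in time polynomial in the input size and $1/\varepsilon$ on all three platforms.

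## I. Introduction

Tasks suspend themselves when they wait for a device, an accelerator or a remote computation. This behavior invalidates many standard arguments of real-time scheduling [3]. One reason is the presence of *timing anomalies*: a shorter execution time, suspension or release jitter can make another job finish later. Simulating the worst-case parameters is therefore not a safe schedulability test.

Lin et al. [1], [2] made such a simulation safe on a uniprocessor. They record the *nominal schedule* produced by a segment-level fixed-priority (S-FP) scheduler when all parameters are maximal. They then prove that no segment finishes after its nominal finishing time under either of two treatments. The first holds each segment until its nominal release [1, Theorem 11]. The second reorders the priorities by nominal finishing time [1, Theorem 14]. It has the advantage that the processor never idles while work is ready.

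On a multiprocessor, two obstacles appear. First, reordering priorities no longer suffices. For the nominal schedule in Figure 1, every fixed priority order has a timing anomaly, as Section III shows. Second, S-FP scheduling is not optimal on multiprocessors. A treatment that needs an S-FP nominal schedule must therefore reject some feasible systems.

| | $[0,1)$ | $[1,2)$ | $[2,3)$ | $[3,4)$ |
|---|---|---|---|---|
| Processor 1 | $u$ | $u'$ | $v$ | idle |
| Processor 2 | $\lambda$ | $\lambda$ | $v'$ | $\lambda$ |

*Figure 1. A nominal schedule of five jobs arriving at time 0, where $\lambda$ has the lowest priority. The maximum jitter is 0 for $u$ and $\lambda$, 1 for $u'$, and 2 for $v$ and $v'$.*

**Contributions:** We overcome both obstacles by promoting segments at times fixed offline. As in [1], scheduling is preemptive and free of overheads, and the arrival pattern is known.

- Our main result, Theorem 12, shows that **two promotions per segment** eliminate timing anomalies for **any nominal schedule**. It covers identical processors, uniform processors, and identical processors with affinity masks. The segments of a job may form any directed acyclic graph. For S-FP nominal schedules, one promotion suffices (Theorem 7).
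- On $m$ identical processors, the finishing-time order of [1] is safe for any nominal schedule at speed $2-1/m$ (Theorem 13). The case $m=1$ contains [1, Theorem 14].
- For synchronous periodic tasks with constrained deadlines, two promotions schedule every system that even a clairvoyant scheduler can schedule (Corollary 14). Theorem 15 computes the promotions from the nominal schedule.
- For every $m\ge2$, we prove matching lower bounds against all offline priority tables (Theorems 17 and 18).

Table I summarizes the resulting picture.

*Table I. Exact worst-case requirements of offline priority tables on $m$ identical processors.*

| Processors | Nominal schedule | Priority changes per segment at speed 1 | Speed without priority changes |
|---|---|---|---|
| $m=1$ | S-FP [1], or arbitrary | 0 | 1 |
| $m\ge2$ | S-FP | 1 | $2-1/m$ |
| $m\ge2$ | arbitrary | 2 | $2-1/m$ |

## II. System Model and Background

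Section II-A describes the tasks, Section II-B the platform, and Section II-C the scheduler. Following [1], a bar marks a quantity of the online schedule.

### A. Self-Suspending Tasks and Release Jitter

Jobs arrive at known nonnegative times, and only finitely many arrive in any bounded interval. Periodic tasks are the main example. Each job has finitely many *segments*, related by acyclic precedence constraints. The set of all segments is $\mathbb C$.

A segment $\gamma$ has the following parameters:

- the arrival time $a_\gamma$ and the maximum release jitter $\mathcal J_\gamma\ge0$ of its job;
- a worst-case execution time $C_\gamma>0$, measured at unit speed;
- a maximum suspension time $S_{\omega\gamma}\ge0$ after each predecessor $\omega$.

The model of [1] is the case where the segments of each job form a chain.

A *scenario* fixes actual values $\bar C_\gamma\in(0,C_\gamma]$, $\bar S_{\omega\gamma}\in[0,S_{\omega\gamma}]$ and $\bar{\mathcal J}_\gamma\in[0,\mathcal J_\gamma]$. Segment $\gamma$ is released at

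$$\bar r_\gamma=\max\Big(\{a_\gamma+\bar{\mathcal J}_\gamma\}\cup\{\bar f_\omega+\bar S_{\omega\gamma}:\omega\text{ is a predecessor of }\gamma\}\Big). \tag{1}$$

It finishes at the first time $\bar f_\gamma$ by which it has received $\bar C_\gamma$ units of work. It is *ready* during $[\bar r_\gamma,\bar f_\gamma)$. In the *worst-case scenario*, all values are maximal.

### B. Platform

For a finite set $A$ of segments, let $\rho(A)$ be the largest total rate at which the platform can execute them. Write $\rho(\gamma\mid A)=\rho(A\cup\{\gamma\})-\rho(A)$. We assume only that $\rho(\emptyset)=0$ and

$$\rho(\gamma\mid A)\ge\rho(\gamma\mid A')\ge0\qquad\text{whenever }A\subseteq A'\text{ and }\gamma\notin A'. \tag{2}$$

That is, $\rho$ is a polymatroid rank function [4]. This holds for the following platforms.

- **Identical processors:** $\rho(A)=\min(m,|A|)$.
- **Uniform processors:** $\rho(A)$ is the sum of the $\min(m,|A|)$ largest speeds.
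- **Identical processors with affinity masks:** $\rho(A)$ is the size of a maximum matching of $A$ to permitted processors. This includes partitioned and clustered systems.

A *schedule* assigns measurable nonnegative rates to ready segments, so that the rates of every finite set $A$ sum to at most $\rho(A)$ at all times. A *nominal schedule* is any schedule of the worst-case scenario in which every segment finishes. It need not be priority-driven or work-conserving.

Let $r_\gamma$ and $f_\gamma$ be the nominal release and finishing times. The *window* of $\gamma$ is $I_\gamma=[r_\gamma,f_\gamma)$, and its length is $w_\gamma>0$. Since $r_\gamma\ge a_\gamma$, a bounded interval meets only finitely many windows. For a set $A$ of segments, put $A(t)=\{\gamma\in A:t\in I_\gamma\}$.

In the nominal schedule, the members of $A$ run at total rate at most $\rho(A(t))$ at time $t$. Integrating gives the following bound.

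**Observation 1.** *Every finite $A\subseteq\mathbb C$ satisfies*

$$\sum_{\gamma\in A}C_\gamma\le\operatorname{cap}(A):=\int_0^\infty\rho(A(t))\,dt .$$

### C. Priority-Driven Preemptive Scheduling

**Definition 2.** A *priority table* gives each segment a right-continuous step function of time, with values in a totally ordered set. Distinct segments have distinct values at all times. The table is fixed offline and is the same in all scenarios. A jump of the function is a *priority change*, and an upward jump is a *promotion*. A table without changes is an *S-FP order*.

In the *online schedule* of a table, a ready segment $\gamma$ runs at rate $\rho(\gamma\mid H)$, where $H$ is the set of ready segments that currently outrank it. By (2), these rates form a schedule.

On identical processors, this rule runs the $m$ highest-priority ready segments, or all of them if there are fewer. On uniform processors, it also gives faster processors to higher priorities. With affinity masks, it scans the ready segments in priority order and admits each one that can be matched together with those already admitted, as in [5].

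**Definition 3.** A segment is *late* if $\bar f_\gamma>f_\gamma$. A table is *anomaly-free* if no segment is late in any scenario. It is *anomaly-free at speed $\sigma$* if this holds when the online schedule uses $\sigma\rho$ in place of $\rho$. The nominal schedule, suspensions and jitters are not scaled.

This is the guarantee proved in [1]. It compares each scenario with the nominal schedule, and it does not compare two arbitrary scenarios with each other.

## III. Timing Anomalies and Existing Mechanisms

We first show why fixed priorities fail on two processors.

**Example 4.** Suppose an S-FP order is anomaly-free for Figure 1, and let all execution times be maximal. Job $\lambda$ cannot finish before time 3. Hence $v$ and $v'$ must both outrank it, or one of them is late when both are released at time 2.

If $\lambda$ outranked $u$, then releasing $v$ and $v'$ at time 0 would make $u$ late. The same argument at time 1 applies to $u'$. Thus $\lambda$ has the lowest priority.

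Now release $u'$ at time 0, and $v,v'$ at time 2. Job $\lambda$ waits during $[0,1)$ and $[2,3)$. It finishes at time 5 and is late.

Earlier work offers the following mechanisms.

- *Enforced release times.* Ha and Liu [6] showed that shorter execution times cause no anomaly for independent, preemptive, migrating jobs with fixed priorities and fixed release times. Lin et al. [1] enforce nominal releases on one processor. Wang et al. [7] use release guards and virtual deadlines on partitioned processors with an accelerator. Enforcement can leave a processor idle while work is available.
- *Enforced dispatch orders.* Voudouris et al. [8], Chen et al. [9] and Zhu et al. [10] avoid anomalies of parallel tasks by restricting which ready vertices may start. Zhu et al. obtain monotonicity between scenarios, for non-preemptive heterogeneous systems. These methods also hold back ready work.
- *Priority promotion.* Promotion at a preset time comes from dual-priority scheduling [11]. When priorities and promotion offsets are fixed per task, it is not optimal even on one processor [12]. Our tables choose these values for each segment of each job. On multiprocessors, Davis and Kato [13] give sufficient schedulability tests for rules that promote each job at most once.

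One can also replay the nominal schedule from a dispatch table. This needs an entry for every nominal preemption, whereas our tables store three priorities and two times per segment. We are not aware of an earlier proof that two promotions suffice for every nominal schedule.

## IV. Treatments for Eliminating Timing Anomalies

Section IV-A reduces anomaly-freeness to one inequality per segment and settles S-FP nominal schedules. Section IV-B shows that a second promotion always satisfies these inequalities. Section IV-C replaces promotions by extra speed.

### A. Treatment 1: Promoting a Segment at Its Nominal Release

In Example 4, the harm comes from jobs that compete before their windows begin. As in dual-priority scheduling [11], we let such segments run in the background.

**Definition 5.** Suppose each segment $\gamma$ has a *window priority* $q_\gamma(t)$ for $t\in I_\gamma$. These are right-continuous step functions without ties between segments. The *induced table* gives $\gamma$ the following priorities:

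- before $r_\gamma$, a fixed background priority below all window priorities;
- during $I_\gamma$, the priority $q_\gamma(t)$;
- from $f_\gamma$ on, the last value of $q_\gamma$.

The order among background priorities is arbitrary. The *supply* of $\gamma$ is

$$X_\gamma=\int_{I_\gamma}\rho(\gamma\mid H_\gamma(t))\,dt,\qquad H_\gamma(t)=\{\omega\in\mathbb C(t):q_\omega(t)>q_\gamma(t)\}. \tag{3}$$

Thus $X_\gamma$ is the work that $\gamma$ would receive if every segment competed throughout its own window.

**Lemma 6.** *If $\sigma X_\gamma\ge C_\gamma$ for all $\gamma$, then the induced table is anomaly-free at speed $\sigma$. This remains true if each segment is held until $r_\gamma$ instead of running in the background.*

*Proof.* Suppose some segment is late in some scenario. Choose a late segment $\gamma$ with the smallest $f_\gamma$. It exists because bounded intervals meet only finitely many windows.

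Every predecessor $\omega$ of $\gamma$ has $f_\omega\le r_\gamma<f_\gamma$, so it is not late. By (1), $\bar r_\gamma\le r_\gamma$. Hence $\gamma$ is ready throughout $I_\gamma$.

Let $t\in I_\gamma$, and let $\omega$ be a competing ready segment that outranks $\gamma$ at $t$. It is neither held nor in the background, so $r_\omega\le t$. If $f_\omega\le t$, then $\omega$ would be late with $f_\omega<f_\gamma$, contrary to the choice of $\gamma$. Therefore $t\in I_\omega$ and $\omega\in H_\gamma(t)$.

By (2), $\gamma$ runs at rate at least $\sigma\rho(\gamma\mid H_\gamma(t))$ at every $t\in I_\gamma$. It thus receives at least $\sigma X_\gamma\ge\bar C_\gamma$ units of work by $f_\gamma$, a contradiction. ∎

**Theorem 7.** *On any platform satisfying (2), every S-FP nominal schedule has an anomaly-free table with at most one promotion per segment.*

*Proof.* Let $q_\gamma$ be the constant nominal priority of $\gamma$. The ready set of the nominal schedule at time $t$ is exactly $\mathbb C(t)$. The integrand in (3) is therefore the nominal rate of $\gamma$, and $X_\gamma=C_\gamma$. Apply Lemma 6. ∎

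The variant that holds segments contains [1, Theorem 11]. On identical processors, it is essentially the predictability argument of [6].

### B. Treatment 2: Promoting a Segment a Second Time

An arbitrary nominal schedule has no priorities that we could reuse. We instead give each segment one real parameter, which determines both of its window priorities and the time at which it switches between them. We then raise the parameters of segments whose supply is too small.

Raising the labels of unsatisfied elements, and bounding the labels by a gap argument, is familiar from push-relabel algorithms [14] and multi-level proposal algorithms [15]. Tuning one priority parameter per class to reach a point of a polymatroid appears in queueing theory [16]. The parametrization below combines these ideas so that each window contains at most one priority change.

Through Lemma 11, fix a finite set $F$ of $n$ segments, and evaluate (3) as if no other segments existed. Also fix a total order on $F$ for breaking ties.

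**Definition 8.** For $\theta\in[0,\infty)^F$, the *level* of $\gamma$ at time $t\in I_\gamma$ is

$$\ell_\gamma(t)=\left\lfloor\theta_\gamma+\frac{t-r_\gamma}{w_\gamma}\right\rfloor .$$

Window priorities are compared first by level, with higher levels first, and then by the tie-breaking order. The resulting supply is denoted by $X_\gamma(\theta)$.

Segment $\gamma$ starts its window at level $\lfloor\theta_\gamma\rfloor$ and moves up one level at time

$$e_\gamma=f_\gamma-(\theta_\gamma-\lfloor\theta_\gamma\rfloor)\,w_\gamma. \tag{4}$$

If $\theta_\gamma$ is an integer, its level is constant. In all cases,

$$\lfloor\theta_\gamma\rfloor\le\ell_\gamma(t)\le\lceil\theta_\gamma\rceil. \tag{5}$$

As $\theta_\gamma$ grows, the promotion sweeps from the end of the window to its start. A new sweep then begins one level higher.

**Lemma 9.** *Suppose $\theta_\gamma$ increases by $\delta\ge0$ and the other coordinates stay fixed. Then:*

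1. *$X_\omega$ does not increase for any $\omega\ne\gamma$;*
2. *every $X_\omega$, including $X_\gamma$, changes by at most $\delta\,w_\gamma\,\rho(\{\omega\})$.*

*In particular, the supplies are continuous in $\theta$.*

*Proof.* The level of $\gamma$ does not decrease at any time, and no other level changes. For $\omega\ne\gamma$, the set $H_\omega(t)$ therefore stays the same or gains $\gamma$. The first claim follows from (2).

The level of $\gamma$ changes on a set of measure $\min(\delta,1)\,w_\gamma$. Outside this set, no integrand in (3) changes. The integrand of $X_\omega$ always lies in $[0,\rho(\{\omega\})]$, which gives the second claim. ∎

Segments can take supply from each other, so we must show that raising parameters cannot go on forever. Call $B\in[0,\infty)^F$ a *target* if

$$\sum_{\omega\in A}B_\omega\le\operatorname{cap}(A)\qquad\text{for all }A\subseteq F.$$

By Observation 1, the execution times $C$ form a target. Call $\theta$ *frugal for $B$* if $X_\omega(\theta)\le B_\omega$ for every $\omega$ with $\theta_\omega>0$.

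**Lemma 10.** *If $\theta$ is frugal for a target $B$ and $X_\gamma(\theta)<B_\gamma$, then $\theta_\gamma<n$.*

*Proof.* Suppose $\theta_\gamma\ge n$. There are only $n-1$ other coordinates. Hence, for some $k\in\{0,\dots,n-1\}$, the open interval $(k,k+1)$ contains no coordinate of $\theta$. Put

$$A=\{\omega\in F:\theta_\omega\ge k+1\}.$$

Then $\gamma\in A$. By (5), members of $A$ always have level at least $k+1$, and all other segments have level at most $k$.

At any time $t$, the members of $A(t)$ thus outrank all other members of $F(t)$. Summing their integrands in priority order gives a telescoping sum:

$$\sum_{\omega\in A(t)}\rho(\omega\mid H_\omega(t))=\rho(A(t)).$$

Integrating over $t$ yields

$$\sum_{\omega\in A}X_\omega(\theta)=\operatorname{cap}(A)\ge\sum_{\omega\in A}B_\omega .$$

On the other hand, every $\omega\in A$ has $\theta_\omega>0$, so $X_\omega(\theta)\le B_\omega$. This inequality is strict for $\gamma$, a contradiction. ∎

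**Lemma 11.** *There is a $\theta\in[0,n]^F$ such that $X_\gamma(\theta)\ge C_\gamma$ for all $\gamma\in F$.*

*Proof.* The vectors in $[0,n]^F$ that are frugal for $C$ form the set

$$\Theta=[0,n]^F\cap\bigcap_{\omega\in F}\big(\{\theta:\theta_\omega=0\}\cup\{\theta:X_\omega(\theta)\le C_\omega\}\big).$$

This set contains $0$ and is compact by Lemma 9. Choose $\theta\in\Theta$ with the largest coordinate sum.

Suppose $X_\gamma(\theta)<C_\gamma$ for some $\gamma$. By Lemma 10, $\theta_\gamma<n$. By Lemma 9, a sufficiently small increase of $\theta_\gamma$ preserves both strict inequalities and increases no other supply. The new vector lies in $\Theta$ and has a larger sum, a contradiction. ∎

We can now prove the main result.

**Theorem 12.** *On any platform satisfying (2), every nominal schedule has a priority table with at most two promotions per segment, and no other priority changes, such that*

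$$\bar f_\gamma\le f_\gamma\qquad\text{for every segment }\gamma\text{ and every scenario.}$$

*If segments are held until their nominal release times, one promotion per segment suffices.*

*Proof.* By Lemma 6, it is enough to find window priorities whose only change is at most one promotion per window, and which satisfy $X_\gamma\ge C_\gamma$ for all $\gamma$.

**Finite case.** Apply Lemma 11 with $F=\mathbb C$.

**Infinite case.** Enumerate $\mathbb C$ and apply Lemma 11 to the first $N$ segments, for each $N$. The $N$-th solution consists of promotion times $e^N_\gamma\in[r_\gamma,f_\gamma]$ and a total order on symbols $\gamma^-$ and $\gamma^+$. These symbols stand for the priorities of $\gamma$ at levels $\lfloor\theta_\gamma\rfloor$ and $\lfloor\theta_\gamma\rfloor+1$, so $\gamma^-<\gamma^+$.

By a diagonal argument, there is a subsequence along which every $e^N_\gamma$ converges to some $e_\gamma$ and every comparison of two symbols is eventually constant. The limiting comparisons form a total order with $\gamma^-<\gamma^+$. Let $q_\gamma(t)$ be $\gamma^-$ for $t<e_\gamma$ and $\gamma^+$ otherwise.

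Fix $\gamma$, and let $G$ be the finite set of segments whose windows meet $I_\gamma$. For large $N$ in the subsequence, the $N$-th solution contains $G$ and orders its symbols as the limit does. Its integrand in (3) then differs from the limiting integrand only on a set of measure at most $\sum_{\omega\in G}|e^N_\omega-e_\omega|$. This measure tends to zero, and the integrands are bounded by $\rho(\{\gamma\})$. Hence $X_\gamma\ge C_\gamma$ also holds in the limit. ∎

### C. Treatment 3: Fixed Priorities on Faster Processors

If priority changes are unavailable, the order of [1] can still be used on faster processors. The proof adapts the work comparison of Phillips et al. [17] to releases that depend on the schedule.

**Theorem 13.** *For any nominal schedule on $m$ identical processors, give higher priority to smaller $f_\gamma$, breaking ties arbitrarily. This S-FP order is anomaly-free at every speed $\sigma\ge2-1/m$.*

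*Proof.* Suppose $\gamma$ is the highest-priority late segment in some scenario. Let $A$ be the finite set consisting of $\gamma$ and all segments that outrank it. Every predecessor of a member of $A$ outranks $\gamma$ and is not late. By (1), $\bar r_\omega\le r_\omega$ for all $\omega\in A$.

Let $\bar V_\omega(t)$ be the online work done on $\omega$ by time $t$. Let $V_\omega(t)$ be the nominal work done on it by time $t$, capped at $\bar C_\omega$. Write $\bar V$ and $V$ for the sums over $A$.

Call a pair $(\omega,t)$ with $\omega\in A$ *lagging* if $\bar V_\omega(t)<V_\omega(t)$ and $\bar V(t)<V(t)$. Every lagging pair has $V_\omega(t)>0$ and hence $\bar r_\omega<t$. The pair $(\gamma,f_\gamma)$ is lagging, because all of $A$ finishes nominally by $f_\gamma$.

Choose a lagging pair $(\omega,t)$ for which $t_0=\bar r_\omega$ is smallest. Then $\bar V(t_0)\ge V(t_0)$. Otherwise, some pair $(\omega',t_0)$ would be lagging with $\bar r_{\omega'}<t_0$.

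Segment $\omega$ is ready throughout $[t_0,t)$. Suppose it runs for $y$ time units there and waits for $z$. Whenever it waits, $m$ members of $A$ run. Therefore

$$\sigma y=\bar V_\omega(t)<V_\omega(t)\le y+z,$$

$$\sigma(y+mz)\le\bar V(t)-\bar V(t_0)<V(t)-V(t_0)\le m(y+z).$$

Adding $m-1$ times the first line to the second gives $\sigma m(y+z)<(2m-1)(y+z)$. This contradicts $\sigma\ge2-1/m$. ∎

## V. Application of Treatments

Consider finitely many synchronous periodic tasks with integer periods and constrained deadlines. All jobs of a task have the same parameters and affinity masks. Treatment 2 is applied in two steps.

- **Step 1:** Construct a nominal schedule of one hyperperiod by any method.
- **Step 2:** Compute $\theta$ from its windows. In every hyperperiod, promote each segment at its nominal release and at the time given by (4).

This procedure loses no feasible system.

**Corollary 14.** *For such a task system on any of the three platforms of Section II-B, the following are equivalent.*

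1. *Some schedule of the worst-case scenario meets all deadlines in the first hyperperiod.*
2. *A table with at most two promotions per segment, repeated every hyperperiod, meets all deadlines in all scenarios.*
3. *Every scenario has a schedule, possibly clairvoyant, that meets all deadlines.*

*Proof.* Statement 2 implies 3, and 3 implies 1. Assume 1, and repeat that schedule to obtain a nominal schedule. Windows from different hyperperiods are disjoint. Hence repeating the solution of Lemma 11 for the first hyperperiod gives $X_\gamma\ge C_\gamma$ for all segments. Lemma 6 yields 2. ∎

Step 1 is NP-hard in general, already on one processor [18]. Step 2 can be carried out by the following algorithm, for a speed $\sigma$ and step sizes $\delta_\gamma$.

> **Algorithm 1.** Start with $\theta=0$. While some segment $\gamma$ has $\sigma X_\gamma(\theta)<C_\gamma$, increase $\theta_\gamma$ by $\delta_\gamma$.

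For $n$ segments, the integrands in (3) have at most $3n$ breakpoints. With rational data, an iteration therefore takes polynomial time on each of the three platforms.

**Theorem 15.** *Consider a nominal schedule of $n$ segments.*

1. *Suppose the processors are identical, with or without affinity masks, and all $r_\gamma,f_\gamma,C_\gamma$ are integers. With $\sigma=1$ and $\delta_\gamma=1/w_\gamma$, Algorithm 1 stops within $n\sum_\gamma w_\gamma$ iterations. Its table is anomaly-free and has integer promotion times.*
2. *On any platform satisfying (2), let $0<\varepsilon\le1$. With $\sigma=1+\varepsilon$ and $\delta_\gamma=\varepsilon/(\sigma n)$, Algorithm 1 stops within $O(n^3/\varepsilon)$ iterations. Its table is anomaly-free at speed $1+\varepsilon$.*

*Proof.* If the algorithm stops, Lemma 6 applies. It remains to count iterations.

For part 1, each $\theta_\gamma$ is a multiple of $1/w_\gamma$, so the times (4) are integers. All rates are 0 or 1, so the supplies are integers too. A selected segment has $X_\gamma\le C_\gamma-1$. By Lemma 9, the step raises its supply by at most 1 and raises no other supply. Hence $\theta$ stays frugal for $C$. By Lemma 10, $\gamma$ is selected only while $\theta_\gamma<n$, and thus at most $nw_\gamma$ times.

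For part 2, put

$$B_\gamma=\frac1\sigma\Big(C_\gamma+\frac{\varepsilon}{n}\,w_\gamma\,\rho(\{\gamma\})\Big).$$

For $\gamma\in A$, we have $w_\gamma\rho(\{\gamma\})=\operatorname{cap}(\{\gamma\})\le\operatorname{cap}(A)$. Together with Observation 1, this shows that $B$ is a target.

A selected segment has $X_\gamma<C_\gamma/\sigma\le B_\gamma$. By Lemma 9, its supply after the step is below $C_\gamma/\sigma+\delta_\gamma w_\gamma\rho(\{\gamma\})=B_\gamma$, and no other supply increases. Hence $\theta$ stays frugal for $B$. By Lemma 10, each segment is selected at most $\lceil n/\delta_\gamma\rceil=O(n^2/\varepsilon)$ times. ∎

**Example 16.** Three segments $\gamma_1,\gamma_2,\gamma_3$ of length 2 are released at time 0 on two processors, with deadline 3. Under any S-FP order, the last one finishes at time 4.

A feasible nominal schedule runs $\gamma_1$ in $[0,2)$, $\gamma_2$ in $[0,1)\cup[2,3)$, and $\gamma_3$ in $[1,3)$. Break ties in favor of smaller indices. At $\theta=0$, the supplies are $(2,3,1)$. Algorithm 1 raises $\theta_{\gamma_3}$ to $2/3$, which promotes $\gamma_3$ at time 1. The supplies become $(2,2,2)$.

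## VI. Optimality of the Treatments

We now prove the lower bounds in Table I. They concern the tables of Definition 2, so they do not cover schedulers that hold segments back or adapt priorities to the observed run. Both constructions use synchronous periodic tasks with constrained deadlines and one segment per job. Execution times are always maximal, and only the jitter varies.

### A. Fixed Priorities Need Speed $2-1/m$

The factor $2-1/m$ is known to be tight for earliest-deadline-first scheduling [17]. We show that with jitter it is tight even for the best order chosen offline.

**Theorem 17.** *Let $m\ge2$ and $1\le\sigma<2-1/m$. There is a task system on $m$ identical processors, with a feasible task-level fixed-priority nominal schedule, for which no S-FP order is anomaly-free at speed $\sigma$.*

*Proof.* Let $\eta=2-1/m-\sigma\in(0,1)$. Choose a multiple $K$ of $m$ with $\eta K>2$. All tasks have period $K^2$, and we consider their first jobs.

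For $i=1,\dots,K^2$, *slot* $i$ is the interval $[i-1,i)$. The slots $K,2K,\dots,(K-1)K$ are *full*. Each full slot has $m$ unit jobs, and every other slot has $m-1$. A unit job of slot $i$ has execution time 1, maximum jitter $i-1$ and deadline $i$. One further job $\lambda$ has execution time $K^2-K+1$, no jitter and deadline $K^2$.

In the nominal schedule, $\lambda$ has the lowest priority. Each unit job runs in its own slot, and $\lambda$ runs in all slots that are not full. Every job finishes exactly at its deadline.

Suppose some S-FP order is anomaly-free at speed $\sigma$. Since $2/\sigma>1$, we have the following fact.

> $(\ast)$ A unit job of slot $i$ released at $i-1$ is late if $m$ jobs that outrank it are ready throughout $[i-1,\,i-1+1/\sigma)$.

Let $k\in\{1,\dots,K-1\}$ be the largest index such that all jobs of slot $kK$ outrank $\lambda$. Put $k=0$ if there is no such index.

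**All jobs of slots $1,\dots,kK$ outrank $\lambda$.** Suppose a job of slot $i<kK$ is below $\lambda$. It is then below all $m$ jobs of slot $kK$. Releasing it together with these jobs at time $i-1$ makes it late by $(\ast)$.

**Job $\lambda$ can be delayed beyond $y=(k+1)K$.** Release the jobs of slots $1,\dots,kK$ at time 0, and all others at their nominal release times. No further job is released before time $kK$. There are at least $(m-1)kK$ early unit jobs, and they run in batches of $m$. Since $m$ divides $K$, they occupy all processors until at least $(1-1/m)kK/\sigma$. Using $y\le K^2$, we obtain

$$
\begin{aligned}
\sigma\bar f_\lambda&\ge(1-1/m)kK+K^2-K+1\\
&>(1-1/m)\,y+K^2-2K\\
&>(1-1/m)\,y+(1-\eta)K^2\ \ge\ \sigma y .
\end{aligned}
$$

If $k=K-1$, then $y=f_\lambda$ and $\lambda$ is late. Otherwise, slot $y$ is full, and $\lambda$ is ready throughout it. By the choice of $k$, the lowest job of this slot is below $\lambda$. It is also below the other $m-1$ jobs of the slot, so it is late by $(\ast)$. Both cases contradict the assumption. ∎

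Thus Theorem 13 is tight. With $\sigma=1$, the result also shows that the promotion in Theorem 7 cannot be removed.

### B. One Priority Change Is Not Enough

**Theorem 18.** *For every $m\ge2$, there is a system of $m+3$ tasks on $m$ identical processors, with a feasible nominal schedule, for which no table with at most one priority change per segment is anomaly-free. This holds even if changes may lower a priority.*

*Proof.* Take the following tasks.

| Task | Execution time | Maximum jitter | Deadline | Period |
|---|---|---|---|---|
| $z$ | 2 | 1 | 3 | 4 |
| $c$ | 3 | 0 | 4 | 8 |
| $b$ and $b'$ | 3 | 4 | 8 | 8 |
| $\lambda$ | 7 | 0 | 17 | 24 |
| $m-2$ fillers | 24 | 0 | 24 | 24 |

In any schedule that meets all deadlines, the fillers occupy $m-2$ processors at all times. On the other two, the nominal schedule repeats the following pattern every 8 time units. The slots of $\lambda$ are idle once its current job has finished.

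| Slot start | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Processor 1 | $c$ | $z$ | $z$ | $c$ | $b'$ | $z$ | $z$ | $b$ |
| Processor 2 | $\lambda$ | $c$ | $\lambda$ | $\lambda$ | $b$ | $b$ | $b'$ | $b'$ |

Every job finishes exactly at its deadline. Suppose a table with at most one change per segment is anomaly-free. We first examine its online schedule in the worst-case scenario.

**Choice of a block.** The other jobs leave $\lambda$ at most 3 units in each of $[0,4)$ and $[8,12)$. They leave it nothing in $[4,8)$ or $[12,16)$. It can receive at most 1 unit in $[16,17)$. Since it needs 7 units, all these bounds are attained.

The priority of $\lambda$ is constant on at least one of the blocks $[0,8)$ and $[8,16)$. Measure time from the start of such a block, and let $c,b,b'$ denote the jobs arriving at that time. Job $\lambda$ is ready throughout the block, and it has at least 4 units of work left at its start.

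**Priority of $c$.** Jobs $c$ and $\lambda$ each receive 3 units in $[0,4)$. Each receives at most 2 outside $[1,3)$. Inside $[1,3)$, they share one processor, because $z$ must run there. Hence both run throughout $[0,1)$ and $[3,4)$, and each receives exactly 1 unit in $[1,3)$.

Both jobs are ready during $[1,3)$, so $c$ outranks $\lambda$ for exactly one time unit of that interval. The priority of $\lambda$ is constant, and that of $c$ changes at most once. Therefore $c$ is below $\lambda$ throughout $[0,2)$ or throughout $[2,4)$. Let $U=[0,1)$ in the first case and $U=[3,4)$ in the second.

**Priority of $b$.** By the same counting, $b$ and $b'$ both run throughout $[4,5)$ and $[7,8)$, and each outranks the other at some time in $[5,7)$. One of them, say $b$, thus has its only priority change in $(5,7)$. During $[4,5)$, it runs while $\lambda$ waits. Hence $b$ outranks $\lambda$ throughout $[0,5)$.

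**A second scenario.** Reduce the jitter of this job $b$ so that it is released at the start of $U$, and change nothing else. The schedule before the block is unaffected, so $\lambda$ is still ready throughout $[0,4)$.

During $U$, both $b$ and $\lambda$ are ready and outrank $c$, so $c$ does not run. During $[1,3)$, job $z$ must run, so $c$ can run only when it outranks $\lambda$. This gives $c$ at most 1 unit. Only one further time unit of $[0,4)$ remains. Thus $c$ receives at most 2 of its 3 units and is late, a contradiction. ∎

## VII. Conclusion and Future Work

We extended the guarantee of Lin et al. from S-FP nominal schedules on one processor to arbitrary nominal schedules on identical processors, uniform processors, and identical processors with affinity masks. Two promotions per segment keep every finishing time within its nominal value, without holding back ready work. For offline priority tables on two or more identical processors, one change is not enough in general, and having no change costs exactly a factor $2-1/m$ in speed.

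The results assume known arrivals and cost-free preemption and migration, and we have not evaluated an implementation. Two questions remain open. One is whether the table of Theorem 12 can be computed from the nominal schedule in polynomial time without extra speed. The other is what speed is needed when each segment may change its priority only once.

## References

[1] C.-C. Lin, M. Günzel, J. Shi, T. T. Seidl, K.-H. Chen, and J.-J. Chen, "Eliminating timing anomalies in scheduling periodic segmented self-suspending tasks with release jitter," arXiv:2409.09061, 2024.

[2] C.-C. Lin, M. Günzel, J. Shi, T. T. Seidl, K.-H. Chen, and J.-J. Chen, "Scheduling periodic segmented self-suspending tasks without timing anomalies," in *RTAS*, 2023.

[3] J.-J. Chen et al., "Many suspensions, many problems: a review of self-suspending tasks in real-time systems," *Real-Time Systems*, vol. 55, 2019.

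[4] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[5] F. Cerqueira, A. Gujarati, and B. B. Brandenburg, "Linux's processor affinity API, refined: shifting real-time tasks towards higher schedulability," in *RTSS*, 2014.

[6] R. Ha and J. W. S. Liu, "Validating timing constraints in multiprocessor and distributed real-time systems," in *ICDCS*, 1994.

[7] Y. Wang, Y. Zhang, and H. Choi, "Scheduling multi-segment tasks on preemptive CPU–accelerator platforms under EDF," arXiv:2612.08075, 2026.

[8] P. Voudouris, P. Stenström, and R. Pathan, "Timing-anomaly free dynamic scheduling of task-based parallel applications," in *RTAS*, 2017.

[9] P. Chen, W. Liu, X. Jiang, Q. He, and N. Guan, "Timing-anomaly free dynamic scheduling of conditional DAG tasks on multi-core systems," *ACM Transactions on Embedded Computing Systems*, vol. 18, no. 5s, 2019.

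[10] Y. Zhu et al., "A timing-anomaly free dynamic scheduling on heterogeneous systems," arXiv:2601.20445, 2026.

[11] R. Davis and A. Wellings, "Dual priority scheduling," in *RTSS*, 1995.

[12] P. Ekberg, "Dual priority scheduling is not optimal," in *ECRTS*, 2019.

[13] R. I. Davis and S. Kato, "FPSL, FPCL and FPZL schedulability analysis," *Real-Time Systems*, vol. 48, 2012.

[14] A. V. Goldberg and R. E. Tarjan, "A new approach to the maximum-flow problem," *Journal of the ACM*, vol. 35, 1988.

[15] T. Kavitha, "A size-popularity tradeoff in the stable marriage problem," *SIAM Journal on Computing*, vol. 43, 2014.

[16] A. Federgruen and H. Groenevelt, "M/G/c queueing systems with multiple customer classes: characterization and control of achievable performance under nonpreemptive priority rules," *Management Science*, vol. 34, 1988.

[17] C. A. Phillips, C. Stein, E. Torng, and J. Wein, "Optimal time-critical scheduling via resource augmentation," *Algorithmica*, vol. 32, 2002.

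[18] F. Ridouard, P. Richard, and F. Cottet, "Negative results for scheduling independent hard real-time tasks with self-suspensions," in *RTSS*, 2004.
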